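\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\def\A{{\mathcal A}}
\def\T{{\mathcal T}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\op{{\mathrm{op}}}
\DeclareMathOperator*{\Argmin}{Argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Pool-Based Teaching Dimension of Convex Linear Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Zhu computed teaching dimensions of linear learners for a teacher who may construct any input. They left aside the teacher who must select inputs from a given pool, and they asked how teaching dimension relates to capacity measures. We treat the two questions together. Suppose a learner in $\R^d$ with an arbitrary convex regularizer needs $\delta$ random Gaussian examples to recover a target. We prove that every pool with the same covariance contains an exact teaching set of size $O(\sqrt{d\delta/\log(ed/\delta)})$. No incoherence or tail assumption is made. The bound is sharp, logarithm included, and for every learner some such pool requires $\Omega(\delta/\log(ed/\delta))$ items. The proof is an analogue of Gordon's escape theorem for coordinate subspaces. We also determine, up to constants and for every target, the worst-case teaching dimension over isotropic pools for the lasso, the group lasso, and the nuclear norm.
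\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose a teacher knows a target model and knows how her student learns, but cannot manufacture data. She has a finite pool of inputs, and her only decision is which of them to label and show. The size of the smallest selection that makes the student output the target is the \emph{pool-based teaching dimension}. Can it be bounded by the number of random examples the same student would need? An example shows that the answer is not the obvious one.

Let the student return the linear model of least $\ell_1$ norm that fits the data, and let the target be the first basis vector $e_1\in\R^d$. The single input $e_1$ teaches this target. With no teacher at all, $O(\log d)$ standard Gaussian inputs suffice. Now let the pool consist of the columns of the reflection that exchanges $e_1$ and $(0,1,\ldots,1)/\sqrt{d-1}$. This pool is an orthonormal basis, so up to scale it has the same second moments as the Gaussian inputs. Yet we will see that every teaching set in it has at least $\sqrt{d-1}/2$ items. An optimal teacher can therefore be exponentially slower than passive learning from Gaussian data. One may wonder whether a different pool or regularizer forces her to use a constant fraction of $d$ items on an easy target.

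We show that this cannot happen, and that the example is the worst possible. Our learners are
\begin{equation}
\A_R(S):=\Argmin_{\theta\in\R^d}\ \{R(\theta)\ :\ \ip{x_i}{\theta}=y_i\ \text{ for all } i\in S\},
\label{eq:learner}
\end{equation}
where $R:\R^d\to\R\cup\{+\infty\}$ is any convex function, $S$ indexes the selected inputs, and $y_i=\ip{x_i}{\theta^*}$ is the true label under the target $\theta^*$. Section~\ref{sec:penalized} transfers the results to penalized empirical risk minimization.

The capacity measure we use is the \emph{statistical dimension} $\delta$ of the target. It is the sample size at which $\A_R$ begins to recover $\theta^*$ from Gaussian inputs having the covariance of the pool~\cite{ALMT}. With
\[
\bar\delta:=\frac{\delta}{\log(ed/\delta)},
\]
our main theorem says that \emph{every} pool contains a teaching set of size $O(\sqrt{d\bar\delta})$, while some pool with that covariance requires $\Omega(\bar\delta)$. In particular, a target can be taught with $o(d)$ items from all pools of a given covariance if and only if it can be learned from $o(d)$ Gaussian examples. The lasso attains the upper bound at every sparsity level. Table~\ref{tab:main} collects the results.

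\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l||c|c|}
\hline
regularizer & target & Gaussian sample size & teaching dimension\\
\hline\hline
any convex $R$ & any & $\delta$ & $\Omega(\bar\delta)$ and $O(\sqrt{d\bar\delta})$\\
\hline
ridge & nonzero & $d-1/2$ & $d$\\
lasso & $s$-sparse & $O(s\log(ed/s))$ & $\Theta(\sqrt{sd})$\\
group lasso & $s$ active groups & $O(sq+s\log(eN/s))$ & $\Theta(sq+\sqrt{sd})$\\
nuclear norm & rank $r$ & $\Theta(rq)$ & $\Theta(rq)$\\
\hline
\end{tabular}
\end{center}
\caption{Teaching dimension in the worst isotropic pool. The group lasso has $N$ groups of size $q$, and the nuclear norm is on $p\times q$ matrices with $p\le q$. The Gaussian sample sizes are known~\cite{ALMT,CRPW,FM}. The last column is proved here.}
\label{tab:main}
\end{table}

\section{Teaching Dimension and Statistical Dimension}
\label{sec:defs}

A \emph{pool} is a finite family $P=(x_i)$ of nonzero vectors spanning $\R^d$. We call $\Sigma=\sum_i x_ix_i^\top$ its covariance, and we call the pool \emph{isotropic} if $\Sigma=I$. Fix a target with $R(\theta^*)<\infty$. A set $S$ is a \textbf{teaching set} if $\A_R(S)=\{\theta^*\}$. Let $TD(\theta^*,R,P)$ be the least size of a teaching set. It is at most $d$, and it does not change if the items are rescaled. When $R$ is the indicator function of a convex hypothesis class, $\A_R$ returns the version space, and this is the classical teaching dimension~\cite{GK,SM}.

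Let $K$ be the closure of the descent cone
\[
\{h\ :\ R(\theta^*+th)\le R(\theta^*)\text{ for some }t>0\}.
\]
We assume $K\neq\{0\}$, since otherwise the empty set teaches. We use two standard optimality conditions.
\begin{itemize}
\item[(Suf)] If no nonzero $h\in K$ is orthogonal to all $x_i$ with $i\in S$, then $S$ is a teaching set.
\item[(Nec)] If $R$ is finite everywhere and $S$ is a teaching set, then the span of $(x_i)_{i\in S}$ contains a subgradient of $R$ at $\theta^*$.
\end{itemize}

Throughout, $g$ is a standard Gaussian vector, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\Var(X)=\E\|X-\E X\|^2$. For a closed convex cone $K$, let $\Pi_K$ be the Euclidean projection and $K^\circ$ the polar cone. Recall that $v=\Pi_Kv+\Pi_{K^\circ}v$ and
\begin{equation}
\|\Pi_Kv\|=\mathrm{dist}(v,K^\circ)=\max_{h\in K,\,\|h\|\le1}\ip vh,
\qquad
\tfrac12\|\Pi_Kv\|^2=\max_{h\in K}\big(\ip vh-\tfrac12\|h\|^2\big).
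\label{eq:moreau}
\end{equation}
The last function of $v$ is convex with gradient $\Pi_Kv$. The statistical dimension of $K$ is $\delta(K)=\E\|\Pi_Kg\|^2$. It is monotone under inclusion, equals the dimension for a subspace, and equals $1/2$ for a ray. By the Gaussian Poincar\'e inequality,
\begin{equation}
(\E\|\Pi_Kg\|)^2\le\delta(K)\le(\E\|\Pi_Kg\|)^2+1.
\label{eq:width}
\end{equation}

The statistical dimension of the target is $\delta:=\delta(\Sigma^{1/2}K)\in[1/2,d]$. Amelunxen, Lotz, McCoy, and Tropp~\cite[Theorems II and 7.1]{ALMT} showed that the probability that $n$ independent $N(0,\Sigma)$ inputs form a teaching set passes from near zero to near one at $n=\delta+O(\sqrt d)$. We need one consequence of their tail bound. There is an absolute constant $c_0>0$ such that
\begin{equation}
n\le\delta/2\quad\Longrightarrow\quad\Pr[\text{the $n$ Gaussian inputs form a teaching set}]\le4e^{-c_0\delta}.
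\label{eq:almt}
\end{equation}

\section{Main Results}
\label{sec:main}

Let $TD_\Sigma(\theta^*,R)$ be the maximum of $TD(\theta^*,R,P)$ over all pools with covariance $\Sigma$.

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that for every convex regularizer, every target, and every $\Sigma\succ0$,
\[
c\,\frac{\delta}{\log(ed/\delta)}\ \le\ TD_\Sigma(\theta^*,R)\ \le\ C\sqrt{\frac{d\,\delta}{\log(ed/\delta)}}\,.
\]
For $R=\|\cdot\|_1$ and $\Sigma=I$, every nonzero target attains the upper bound up to an absolute constant.
\end{theorem}

The substitution $\theta\mapsto\Sigma^{1/2}\theta$, $x_i\mapsto\Sigma^{-1/2}x_i$ preserves convexity, teaching sets, and $\delta$. We therefore take $\Sigma=I$ from now on. Section~\ref{sec:LB} proves the lower bound and section~\ref{sec:UB} the upper bound. Section~\ref{sec:three} proves sharpness and completes Table~\ref{tab:main}.

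\subsection{Lower Bounds on $TD_I(\theta^*,R)$}
\label{sec:LB}

We give three lower bounds, each witnessed by an orthonormal basis. The first says that selecting from a random basis saves at most a logarithmic factor over random sampling.

\begin{theorem}
\label{thm:LB1}
$TD_I(\theta^*,R)\ge c\bar\delta$ for an absolute constant $c>0$.
\end{theorem}

\begin{proof}
Choose $c\le1/2$ so small that $c(2+\log(1/c))\le c_0/2$ and $4e^{-c_0/(2c)}<1$. Put $L=\log(ed/\delta)\ge1$ and $k=\lfloor c\delta/L\rfloor$. We show that $TD_I>k$. For $k=0$ this follows from $K\ne\{0\}$. Otherwise $\delta\ge1/c$, and
\[
\log\binom dk\le k\log\frac{ed}k\le\frac{c\delta}L\Big(L+\log L+\log\frac1c\Big)\le\frac{c_0\delta}2 .
\]
Let the pool be a uniformly random orthonormal basis. Whether a set teaches depends only on its span, and the span of $k$ fixed items is distributed as that of $k$ Gaussian vectors. By~\eqref{eq:almt} and a union bound, the probability that some $k$ items teach is at most $4e^{-c_0\delta/2}<1$. Supersets of teaching sets are teaching sets, so smaller sets are excluded too.
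\end{proof}

The second bound accounts for the example in the introduction. The pool hides the useful direction by giving each item only a small component along it.

\begin{theorem}
\label{thm:LB2}
Let $R$ be finite, and let $e,f_1,\ldots,f_n$ be orthonormal. Suppose every $Y\in\partial R(\theta^*)$ satisfies $\ip Ye\ge a>0$ and $|\ip Y{f_j}|\le1$ for all $j\le n$. Then $TD_I(\theta^*,R)\ge\min\{n,\ a\sqrt n/2\}$.
\end{theorem}

\begin{proof}
Let $u=n^{-1/2}\sum_{j\le n}f_j$, and let $U=I-(e-u)(e-u)^\top$ be the reflection exchanging $e$ and $u$. Extend $f_1,\ldots,f_n$ to an orthonormal basis $f_1,\ldots,f_d$ and take the pool $(Uf_j)_{j\le d}$. Suppose $k<n$ items teach. By (Nec) there is a subgradient $Y$ such that at most $k$ of the numbers $c_j=\ip{UY}{f_j}$, $j\le n$, are nonzero. We have
\[
\sum_{j\le n}c_j=\sqrt n\,\ip Ye\ge a\sqrt n,\qquad c_j=\ip Y{f_j}+\frac{\ip Y{e-u}}{\sqrt n}.
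\]
The last term does not depend on $j$. Since some $c_j$ vanishes, that term has absolute value at most $1$. Hence all $|c_j|\le2$, and $2k\ge a\sqrt n$.
\end{proof}

The third bound counts degrees of freedom.

\begin{theorem}
\label{thm:LB3}
Let $R$ be finite. Suppose all subgradients at $\theta^*$ have the same nonzero projection $E$ onto a subspace $T$. Then $TD_I(\theta^*,R)\ge\dim T$.
\end{theorem}

\begin{proof}
Take a uniformly random orthonormal basis and fix $S$ with $|S|<\dim T$. The projection of the span of $(x_i)_{i\in S}$ onto $T$ is a proper subspace of $T$ whose law is rotation invariant. Almost surely it does not contain $E$, so $S$ does not teach, by (Nec). There are finitely many $S$.
\end{proof}

For ridge regression with $\theta^*\ne0$ we may take $T=\R^d$, which gives $TD_I=d$. A teacher who constructs her inputs needs only one~\cite{LZ}.

\subsection{An Upper Bound on $TD_I(\theta^*,R)$ for Every Convex Regularizer}
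\label{sec:UB}

Gordon's theorem~\cite{Gordon} implies that a random subspace of codimension slightly above $\delta(K)$ is likely to meet $K$ only at the origin. The core of our upper bound is a version in which the subspace must be a coordinate subspace.

\begin{theorem}
\label{thm:escape}
Let $K\subseteq\R^m$ be a closed convex cone, and let $0<\Delta\le m$ satisfy $\delta(K)\le\Delta$. There is a set $S$ of at most $600\sqrt{m\Delta/\log(em/\Delta)}$ coordinates such that no nonzero vector of $K$ vanishes on $S$.
\end{theorem}

We will find a sparse vector in the relative interior of $K^\circ$. This cone need not have any symmetry, and it may be arbitrarily thin, so a sparse vector that is merely close to it is of no use. We first build a barrier $\Phi$ for $K^\circ$ whose \emph{value} bounds the \emph{number} of directions in which it has large curvature. Minimizing $\Phi$ plus a concave penalty then produces exact zeros. The last step is to choose a good starting point. Write $W$ for the linear span of $K^\circ$.

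\begin{lemma}
\label{lem:barrier}
There is a lower semicontinuous function $\Phi:W\to[0,\infty]$ with the following properties.
\begin{itemize}
\item[(a)] If $X$ is a square-integrable random vector with values in $K^\circ$, coupled in any way with $g$, then $\Phi(\E X)\le\Var(X-g)$.
\item[(b)] Suppose $Y$ minimizes over $W$ the sum of $\Phi$ and a Lipschitz function. Then $Y\in\relint K^\circ$ and $\Phi$ is smooth near $Y$. Moreover, there is a subspace $F\subseteq W$ with $\dim F\ge m-4\Phi(Y)$ such that $\nabla^2\Phi(Y)[u,u]\le2\|u\|^2$ for all $u\in F$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi(z)=\frac12\E\|\Pi_{K^\circ}(z+g)\|^2$ for $z\in\R^m$. This function is smooth, convex, and constant along $W^\perp$. Differentiation and Gaussian integration by parts give
\[
\nabla\psi(z)=\E\,\Pi_{K^\circ}(z+g),\qquad
J(z):=\nabla^2\psi(z)=\E\,D\Pi_{K^\circ}(z+g)=\E\big[\Pi_{K^\circ}(z+g)\,g^\top\big].
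\]
The derivative $D\Pi_{K^\circ}$ exists and is positive semidefinite almost everywhere. With positive probability $z+g$ lies in the open set $\relint K^\circ+W^\perp$, on which $\Pi_{K^\circ}$ is the orthogonal projection onto $W$. Hence $\nabla\psi(z)\in\relint K^\circ$, and $J(z)$ is positive definite on $W$. It vanishes on $W^\perp$.

For $Y\in W$ define
\[
\psi^*(Y)=\sup_{z\in W}\big(\ip zY-\psi(z)\big),\qquad\Phi(Y)=2\psi^*(Y)-\|Y\|^2+m .
\]
Then $\Phi$ is lower semicontinuous, and $\psi(z)\le\frac12(\|z\|^2+m)$ gives $\Phi\ge0$.

(a) Let $Y=\E X$. By~\eqref{eq:moreau}, $\psi(z)\ge\E[\ip{z+g}X-\frac12\|X\|^2]$ for every $z$. Therefore
\[
2\psi^*(Y)\le\E\|X\|^2-2\E\ip gX=\E\|X-g\|^2-m,
\]
which is the claim. If $X=\Pi_{K^\circ}(z+g)$ with $z\in W$, the bound on $\psi(z)$ is an equality at this $z$, and hence so is the last display. In that case $X-g=z-\Pi_K(z+g)$, so
\begin{equation}
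\Phi(\nabla\psi(z))=\Var\big(\Pi_K(z+g)\big).
\label{eq:phivar}
\end{equation}

(b) By~\eqref{eq:phivar}, $\Phi$ is finite somewhere, so $\Phi(Y)<\infty$. Minimality gives a constant $M$ with $\psi^*(Y')\ge\psi^*(Y)-M\|Y'-Y\|$ for all $Y'$ near $Y$. Thus no directional derivative of the convex function $\psi^*$ at $Y$ is $-\infty$, and $\psi^*$ has a subgradient $z\in W$ there~\cite[Theorem 23.3]{Rock}. This means $Y=\nabla\psi(z)$, so $Y\in\relint K^\circ$. Put $J=J(z)$. By the inverse function theorem $\psi^*$ is smooth near $Y$, and
\[
\nabla^2\Phi(Y)=2\big((J|_W)^{-1}-I\big).
\]
Next, $\Pi_K+\Pi_{K^\circ}$ is the identity, so $I-J=\E[\Pi_K(z+g)g^\top]$. The random variables $g_1,\ldots,g_m$ are centered and orthonormal. Applying Bessel's inequality to each row and using~\eqref{eq:phivar},
\[
\|I-J\|^2\le\Var\big(\Pi_K(z+g)\big)=\Phi(Y).
\]
So at most $4\Phi(Y)$ of the $m$ eigenvalues of $J$ are below $1/2$. Let $F$ be the span of the remaining eigenvectors.
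\end{proof}

Let $\kappa(Y)=\sum_i\min\{|Y_i|,1\}$. The barrier converts this weak measure of sparsity into exact sparsity.

\begin{prop}
\label{prop:round}
For every $Y'\in W$ with $\Phi(Y')<\infty$ there is $Y\in\relint K^\circ$ with
\[
|\supp Y|\le4\Phi(Y')+16\kappa(Y').
\]
\end{prop}

\begin{proof}
Let $\rho(t)=4|t|-2t^2$ for $|t|\le1$, and $\rho(t)=2$ otherwise. For $\epsilon>0$ the function
\[
G(Y)=\Phi(Y)+\sum_i\rho(Y_i)+\epsilon\|Y\|_1
\]
is lower semicontinuous and coercive on $W$. Let $Y$ minimize it, and let $F$ be as in Lemma~\ref{lem:barrier}(b).

Suppose more than $4\Phi(Y)$ coordinates satisfy $0<|Y_i|<1$. Then some nonzero $u\in F$ is supported on those coordinates. The function $t\mapsto G(Y+tu)$ is smooth near $0$, with second derivative at most $2\|u\|^2-4\|u\|^2<0$ at $0$. This contradicts minimality. Each coordinate with $|Y_i|\ge1$ has $\rho(Y_i)=2$, so
\[
|\supp Y|\le4\Phi(Y)+\tfrac12\sum_i\rho(Y_i)\le4G(Y)\le4G(Y')\le4\Phi(Y')+16\kappa(Y')+4\epsilon\|Y'\|_1 .
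\]
The left side is an integer, so a sufficiently small $\epsilon$ gives the claim.
\end{proof}

The point $Y'=\E\,\Pi_{K^\circ}g=-\E\,\Pi_Kg$ has $\Phi(Y')\le\Delta$ and $\kappa(Y')\le\sqrt{m\Delta}$. This is already enough for a bound of order $\sqrt{m\Delta}$. To gain the logarithm we condition on rare events, one per coordinate. Each event is tuned so that learning of its failure cancels that coordinate of the mean.

\begin{prop}
\label{prop:start}
Suppose $\tau:=\frac12\sqrt{\log(m/\Delta)}\ge1$. There is a random $Y'\in K^\circ$ with
\[
\E\,\Phi(Y')\le2\Delta,\qquad\E\,\kappa(Y')\le16\sqrt{m\Delta}/\tau .
\]
\end{prop}

\begin{proof}
Let $g'$ be an independent copy of $g$. Put $f=\Pi_K(g+g')$ and $\mu=-\E f$, so that $\|\mu\|^2\le\E\|f\|^2\le2\Delta$. Let $s_i\in\{\pm1\}$ be a sign of $\mu_i$. Put
\[
\gamma=\tau^{-2},\qquad\varphi=(2\pi)^{-1/2}e^{-\tau^2/2},\qquad\beta=\Pr[g_1>\tau]\le\varphi/\tau .
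\]
Call $i$ \emph{large} if $|\mu_i|>\gamma\varphi$, and set $\gamma_i=0$ for such $i$. For every other $i$, continuity gives $\gamma_i\in[0,\gamma]$ with
\begin{equation}
\frac{\gamma_i\varphi}{1-\gamma_i\beta}=|\mu_i| .
\label{eq:tune}
\end{equation}
Let $A$ be a random set, independent of $(g,g')$, that contains each $i$ independently with probability $\gamma_i$. Let $b_i$ be the indicator of the event that $i\in A$ and $s_ig_i'>\tau$. Define
\[
\zeta=\E[g'\mid b],\qquad X=\E[\Pi_{K^\circ}(g+g')\mid g,b]=g+\zeta-\E[f\mid g,b],\qquad Y'=\E[X\mid b].
\]
Given $b$, the vector $g$ is still standard Gaussian, and $X\in K^\circ$ by convexity. Lemma~\ref{lem:barrier}(a) gives $\Phi(Y')\le\E[\|f\|^2\mid b]$. This proves the first bound.

For the second, write $Y'=(\zeta+\mu)-v$ with $v=\E[f\mid b]-\E f$. Then
\[
\kappa(Y')\le|\supp(\zeta+\mu)|+\|v\|_1 .
\]
There are three contributions.

\emph{Large coordinates.} Since $\sqrt{m\Delta}=\Delta e^{2\tau^2}$ and $\tau^5e^{-\tau^2}\le1$, their number is at most
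\[
2\Delta/(\gamma\varphi)^2=4\pi\Delta\tau^4e^{\tau^2}\le4\pi\sqrt{m\Delta}/\tau .
\]

\emph{Other coordinates.} The pairs $(g'_i,b_i)$ are independent, so $\zeta_i=\E[g_i'\mid b_i]$. We have $\E[s_ig_i'b_i]=\gamma_i\varphi$ and $\Pr[b_i=1]=\gamma_i\beta$. By~\eqref{eq:tune}, $\E[s_ig_i'\mid b_i=0]=-|\mu_i|$. Hence $\zeta_i+\mu_i=0$ unless $b_i=1$, and that event has probability at most $\gamma_i\varphi/\tau\le|\mu_i|/\tau$. The expected contribution is at most $\|\mu\|_1/\tau\le\sqrt{2m\Delta}/\tau$.

\emph{The remainder $v$.} Expand $\E[f\mid g']=\sum_\alpha f_\alpha H_\alpha(g')$ in orthonormal Hermite polynomials. Conditioning $f$ on $A$ and $(g_i')_{i\in A}$ retains exactly the terms with $\supp\alpha\subseteq A$. The vector $b$ is a function of these data, so Jensen's inequality gives
\[
\E\|v\|^2\le\sum_{\alpha\ne0}\Pr[\supp\alpha\subseteq A]\,\|f_\alpha\|^2\le2\gamma\Delta .
\]
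Thus $\E\|v\|_1\le\sqrt{2m\Delta}/\tau$. Finally, $4\pi+2\sqrt2<16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Let $\tau=\frac12\sqrt{\log(m/\Delta)}$. If $\tau<1$, the claimed bound exceeds $m$ and we take all coordinates. Otherwise Propositions~\ref{prop:round} and~\ref{prop:start} give $Y\in\relint K^\circ$ with $|\supp Y|\le8\Delta+256\sqrt{m\Delta}/\tau$.

The subspace $W^\perp$ lies in $K^{\circ\circ}=K$, so $\dim W^\perp\le\Delta$. Choose $\dim W^\perp$ coordinates on which no nonzero vector of $W^\perp$ vanishes, and let $S$ be their union with $\supp Y$. Suppose $h\in K$ vanishes on $S$. The linear function $\ip h\cdot$ is nonpositive on $K^\circ$ and is zero at the relative interior point $Y$. It is therefore zero on all of $K^\circ$. So $h\in W^\perp$, and then $h=0$.

Since $\Delta\le\sqrt{m\Delta}/\tau$ and $\log(em/\Delta)\le5\tau^2$, we have
\[
|S|\le265\sqrt{m\Delta}/\tau\le600\sqrt{m\Delta/\log(em/\Delta)} .\qedhere
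\]
\end{proof}

A pool may have many more than $d$ items. To remove the dependence on its size we use the theorem of Batson, Spielman, and Srivastava~\cite{BSS}: if $\sum_ix_ix_i^\top=I$ in $\R^d$, there are weights $a_i\ge0$, at most $4d$ of them nonzero, with $I\preceq\sum_ia_ix_ix_i^\top\preceq9I$.

\begin{cor}
\label{cor:UB}
$TD_I(\theta^*,R)\le6600\sqrt{d\bar\delta}$.
\end{cor}

\begin{proof}
Let $K$ again be the closed descent cone. Form a matrix $B$ from the nonzero rows $\sqrt{a_i}\,x_i^\top$, padded with zero rows to $m=11d$ rows. Since $\|Bh\|\ge\|h\|$, the cone $BK$ is closed, and
\[
\E\|\Pi_{BK}g\|\le\E\max_{h\in K,\,\|h\|\le1}\ip{B^\top g}h\le3\sqrt\delta .
\]
The second inequality holds because the maximum is a convex function of $B^\top g$, a Gaussian vector with covariance at most $9I$. By~\eqref{eq:width}, $\delta(BK)\le9\delta+1\le11\delta$. Apply Theorem~\ref{thm:escape} to $BK$ with $\Delta=11\delta$, and discard any zero rows in the resulting set. The corresponding pool items satisfy (Suf).
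\end{proof}

\subsection{The Teaching Dimension $TD_I(\theta^*,R)$ of Three Structured Learners}
\label{sec:three}

We treat the lasso, the group lasso, and the nuclear norm at once. Identify $\R^d$ with the block-diagonal matrices having $N$ blocks of size $p\times q$, where $p\le q$ and $d=Npq$. Let $R=\|\cdot\|_*$ be the sum of the singular values. The lasso is the case $p=q=1$, the group lasso is $p=1$, and the usual nuclear norm is $N=1$.

Let $\theta^*$ have rank $r\ge1$, with rank $r_j$ in block $j$. Let $E$ be obtained from $\theta^*$ by replacing each nonzero singular value by $1$, so that $\|E\|^2=r$. Let $T^\perp$ be the space of block-diagonal $X$ with $E^\top X=0$ and $XE^\top=0$, and let $T$ be its orthogonal complement in $\R^d$. It is standard that
\begin{equation}
\partial R(\theta^*)=\{E+X:\ X\in T^\perp,\ \|X\|_\op\le1\},\qquad\dim T=\sum_jr_j(p+q-r_j)\in[rq,2rq].
\label{eq:subdiff}
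\end{equation}

\begin{prop}
\label{prop:blockLB}
$TD_I(\theta^*,\|\cdot\|_*)\ge\max\{rq,\sqrt{rd/8}\}$.
\end{prop}

\begin{proof}
Theorem~\ref{thm:LB3} gives the bound $\dim T\ge rq$. If $\dim T\ge d/2$ we are done, because $r\le d$. Otherwise $T^\perp$ has an orthonormal basis of $n>d/2$ rank-one matrices $f_j$. By~\eqref{eq:subdiff}, Theorem~\ref{thm:LB2} applies with $e=E/\sqrt r$ and $a=\sqrt r$. It gives $\min\{n,\sqrt{rn}/2\}\ge\sqrt{rd/8}$.
\end{proof}

The next corollary completes the proof of Theorem~\ref{thm:main}.

\begin{cor}
\label{cor:lasso}
For a target with $s\ge1$ nonzero entries, $TD_I(\theta^*,\|\cdot\|_1)=\Theta(\sqrt{sd})=\Theta(\sqrt{d\bar\delta})$.
\end{cor}

\begin{proof}
We recall the usual estimate of $\delta$~\cite{CRPW}. Put $L=\log(ed/s)$ and $t=\sqrt{2\log(d/s)}$. Since $t\,\partial R(\theta^*)\subseteq K^\circ$,
\[
\delta\le s(1+t^2)+(d-s)\,\E(|g_1|-t)_+^2\le s(1+t^2)+de^{-t^2/2}=2sL .
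\]
Hence $\log(ed/\delta)\ge\max\{1,L-\log(2L)\}\ge L/3$, and $\bar\delta\le6s$. Proposition~\ref{prop:blockLB} and Corollary~\ref{cor:UB} now give
$\sqrt{sd/8}\le TD_I\le6600\sqrt{d\bar\delta}\le6600\sqrt{6sd}$.
\end{proof}

For large blocks the teacher can do better than Corollary~\ref{cor:UB}. To show this we need a partial coloring lemma of the kind behind the recent proofs of the Matrix Spencer conjecture~\cite{AS,AS2,Bansal,BK,Kathuria}. We claim no novelty for it, and include a proof because we need this exact form. The matrix $Z^{-1}+B(x)+\eta_Q(Z)$ below comes from Lehner's formula~\cite{Lehner}. The idea of lowering the covariance $Q$ to control curvature is Kathuria's~\cite{Kathuria}.

\begin{lemma}
\label{lem:color}
Let $H_1,\ldots,H_k$ be symmetric matrices and $\sigma>0$, with $\|\sum_iH_i^2\|_\op\le\sigma^2$ and $\tr\sum_iH_i^2\le\sigma^2k$. Let $\mathcal L\subseteq\R^k$ be a subspace of codimension at most $k/4$. Then some $x\in\mathcal L\cap[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $\|\sum_ix_iH_i\|_\op\le600\sigma$.
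\end{lemma}

\begin{proof}
Put $B_i=\diag(H_i,-H_i)/(40\sigma)$, $B(x)=\sum_ix_iB_i$, and $V=\sum_iB_i^2$. Then $\|V\|_\op\le1/1600$ and $\tr V\le k/800$. For a $k\times k$ matrix $Q$ let $\eta_Q(Z)=\sum_{i,j}Q_{ij}B_iZB_j$. With $\alpha=1/16$ and $\epsilon=1/15$, minimize
\[
\tr(Z-I)+\alpha\tr(I-Q)-9\alpha\|x\|^2
\]
over $x\in\mathcal L\cap[-\epsilon,\epsilon]^k$, $0\preceq Q\preceq I$, and $Z\succ0$, subject to
\begin{equation}
Z^{-1}+B(x)+\eta_Q(Z)\preceq I .
\label{eq:dyson}
\end{equation}
The spectrum of $B(x)$ is symmetric about zero. So every feasible point has $\|B(x)\|_\op\le1$, $Z\succeq I/2$, and $\tr(Z-I)\ge\tr(I-Z^{-1})\ge\tr B(x)=0$. The point $(x,Q,Z)=(0,I,I+2V)$ is feasible, because $(I+2V)^{-1}\preceq I-2V+4V^2$ and $\eta_I(I+2V)\preceq(1+2\|V\|_\op)V$. Sublevel sets are compact, so a minimizer $(x,Q,Z)$ exists, and
\begin{equation}
\tr(I-Q)\le2\tr V/\alpha+9\epsilon^2k\le0.08k .
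\label{eq:trQ}
\end{equation}
We show that at least $k/2$ coordinates of $x$ equal $\pm\epsilon$. Then $x/\epsilon$ proves the lemma.

\emph{First-order conditions.} Fix $x$. Moving $(Q,Z)$ in the admissible direction $(-Q,Z)$ changes the left side of~\eqref{eq:dyson} at rate $-Z^{-1}\prec0$. So Robinson's constraint qualification holds, and~\eqref{eq:dyson} has a Lagrange multiplier $\Lambda\succeq0$. Stationarity in $Z$ reads $Z^{-1}\Lambda Z^{-1}=I+\eta_Q(\Lambda)$. Thus $\Lambda\succ0$, and~\eqref{eq:dyson} holds with equality. Define
\[
\Omega=Z^{-1/2}\Lambda Z^{-1/2},\qquad G(y)=\sum_jy_jG_j=Z^{1/2}B(Q^{1/2}y)Z^{1/2},\qquad\T(M)=\sum_jG_jMG_j .
\]
Stationarity becomes $\Omega=Z+\T(\Omega)$, so $\Omega\succeq I/2$. Also $\T(\Omega)\preceq\omega\Omega$ for some $\omega<1$. As $\T$ preserves the semidefinite order, its powers tend to zero on symmetric matrices, and $\mathrm{id}-\T$ is invertible there.

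For $\|y\|\le1$ and $\xi=Q^{1/2}y$ we have $0\preceq Q-\xi\xi^\top\preceq I$. The first-order condition in $Q$ therefore gives $\tr(\Lambda B(\xi)ZB(\xi))\le\alpha\|\xi\|^2$. Writing $\|M\|_\Omega=\|\Omega^{1/2}M\|$, we obtain for all $y$ and $M$
\begin{equation}
\|G(y)\|_\Omega^2\le\alpha\|y\|^2,\qquad\|M\|^2\le2\|M\|_\Omega^2 .
\label{eq:gram}
\end{equation}
Hence the two Gram matrices $(\tr(G_i\Omega G_j))_{ij}$ and $(\tr(G_iG_j))_{ij}$ are at most $\alpha I$ and $2\alpha I$. The operator $M\mapsto\Omega^{1/2}\T(M)$ on all square matrices thus has squared Hilbert--Schmidt norm
\[
\sum_{i,j}\tr(G_i\Omega G_j)\tr(G_iG_j)\le2\alpha^2k=k/128 .
\]
Discard its singular directions with squared singular value above $1/8$. This leaves a space $\mathcal M$ of codimension at most $k/16$ on which
$\|\T(M)\|_\Omega\le\|M\|/\sqrt8\le\frac12\|M\|_\Omega$.

\emph{A direction of descent.} Suppose fewer than $k/2$ coordinates of $x$ equal $\pm\epsilon$. Impose the following linear conditions on $y\in\R^k$:
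\begin{itemize}
\item $y$ is orthogonal to the eigenvectors of $Q$ with eigenvalue below $1/2$;
\item $\xi:=Q^{1/2}y$ lies in $\mathcal L$ and vanishes wherever $|x_i|=\epsilon$;
\item $M:=(\mathrm{id}-\T)^{-1}G(y)$ lies in $\mathcal M$.
\end{itemize}
By~\eqref{eq:trQ} there are fewer than $(0.16+0.75+0.0625)k<k$ conditions, so some $y\ne0$ satisfies them. Then $\|\xi\|^2\ge\|y\|^2/2$. From $M=G(y)+\T(M)$ and~\eqref{eq:gram} we get $\|M\|_\Omega^2\le4\alpha\|y\|^2$.

Since $\mathrm{id}-\T$ is invertible, the implicit function theorem gives a smooth curve $Z(t)$ with $Z(0)=Z$ and
$Z(t)^{-1}+B(x+t\xi)+\eta_Q(Z(t))=I$.
Differentiating once gives $\dot Z=Z^{1/2}MZ^{1/2}$ at $t=0$. Differentiating twice gives
\[
Z^{-1}\ddot ZZ^{-1}-\eta_Q(\ddot Z)=2Z^{-1/2}M^2Z^{-1/2}.
\]
Pairing with $\Lambda$ and using stationarity, $\tr\ddot Z=2\|M\|_\Omega^2$. The curve $(x+t\xi,Q,Z(t))$ is feasible for small $|t|$. Along it the objective has second derivative
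$2\|M\|_\Omega^2-18\alpha\|\xi\|^2\le-\alpha\|y\|^2<0$
at $t=0$. This contradicts minimality.
\end{proof}

We iterate the lemma to sparsify a weighted sum, following the scheme of Reis and Rothvoss~\cite{RR}.

\begin{lemma}
\label{lem:sparse}
Let $w$ be a probability vector, let $\nu\ge1$, and let $A_i$ be symmetric matrices with $\|A_i\|\le\nu$ and $\|\sum_iw_iA_i^2\|_\op\le\nu$. Let $u_i$ be vectors in a space of dimension at most $\nu-1$. There is a probability vector $w'$ with $O(\nu)$ nonzero entries such that
\[
\sum_iw_i'u_i=\sum_iw_iu_i,\qquad\Big\|\sum_i(w_i'-w_i)A_i\Big\|_\op\le\frac12 .
\]
\end{lemma}

\begin{proof}
Let $\tilde A_i=\diag(A_i,A_i^2/\nu)$. Then $\tilde A_i^2\preceq\diag(A_i^2,A_i^2)$ and $\|\tilde A_i\|^2\le2\nu^2$. We update $w$ as long as its support has size $n>40000^2\nu$, maintaining the invariant $\|\sum_iw_iA_i^2\|_\op\le2\nu$.

At least $n/2$ indices satisfy $0<w_i\le2/n$. For these indices, the matrices $H_i=w_i\tilde A_i$ satisfy the hypotheses of Lemma~\ref{lem:color} with $\sigma^2=4\nu/n$. Let $\mathcal L$ be defined by $\sum_ix_iw_i=0$ and $\sum_ix_iw_iu_i=0$. Its codimension is at most $\nu\le n/8$. Take $x$ from the lemma, changing its sign if needed so that at least $n/8$ coordinates equal $-1$, and replace $w_i$ by $(1+x_i)w_i$. The support shrinks to at most $7n/8$, and $\sum_iw_i\tilde A_i$ moves by at most $1200\sqrt{\nu/n}$ in operator norm.

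Up to any step, the total movement is at most $\frac{1200}{40000}\sum_{j\ge0}(7/8)^{j/2}<\frac12$. The second diagonal block shows that the invariant persists. The first gives the conclusion.
\end{proof}

\begin{prop}
\label{prop:blockUB}
Every isotropic pool contains a teaching set for $\theta^*$ of size $O(rq+\sqrt{rd})$.
\end{prop}

\begin{proof}
Write the pool items as block-diagonal matrices $X_i$, and let $c_i=\ip{X_i}E$. Isotropy gives $E=\sum_ic_iX_i$, $\sum_ic_i^2=r$, and $\sum_i\|X_i\|^2=d$. It also gives $\sum_iX_iX_i^\top=qI$ and $\sum_iX_i^\top X_i=pI$, since these sums depend only on the covariance and can be computed in the standard basis. Put
\[
w_i=\frac12\Big(\frac{c_i^2}r+\frac{\|X_i\|^2}d\Big),\qquad M_i=\frac{c_iX_i}{w_i},\qquad A_i=\begin{bmatrix}0&M_i\\M_i^\top&0\end{bmatrix}.
\]
The inequality of arithmetic and geometric means gives $\|A_i\|\le\sqrt{2rd}$. From $c_i^2/w_i\le2r$ we get $\sum_iw_iA_i^2\preceq2rqI$. Apply Lemma~\ref{lem:sparse} with $u_i=\Pi_TM_i$ and $\nu=\max\{2rq+1,\sqrt{2rd}\}$. The matrix $Y=\sum_iw_i'M_i$ lies in the span of $O(\nu)$ items, and it satisfies $\Pi_TY=E$ and $\|Y-E\|_\op\le1/2$.

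Add $\dim T$ items whose projections span $T$. Let $h$ be orthogonal to all the selected items. Then $0=\ip Yh=\ip Eh+\ip{Y-E}{\Pi_{T^\perp}h}$, so~\eqref{eq:subdiff} gives
\[
\|\theta^*+h\|_*-\|\theta^*\|_*\ge\ip Eh+\|\Pi_{T^\perp}h\|_*\ge\tfrac12\|\Pi_{T^\perp}h\|_* .
\]
If the left side is not positive then $h\in T$, and the added items force $h=0$.
\end{proof}

\begin{cor}
For every target of rank $r\ge1$, $TD_I(\theta^*,\|\cdot\|_*)=\Theta(rq+\sqrt{rd})$. This is $\Theta(sq+\sqrt{sd})$ for the group lasso with $s$ active groups, and $\Theta(rq)$ for a single $p\times q$ matrix.
\end{cor}

\begin{proof}
Combine Propositions~\ref{prop:blockLB} and~\ref{prop:blockUB}. When $N=1$ we have $\sqrt{rd}\le q\sqrt r\le rq$.
\end{proof}

Thus $d$ and $\delta$ alone do not determine the teaching dimension. The lasso lies at the top of the range in Theorem~\ref{thm:main}. The nuclear norm has $TD_I=\Theta(\delta)$, within a logarithmic factor of the bottom.

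\section{Teaching a Penalized Learner Instead of an Interpolating One}
\label{sec:penalized}

Liu and Zhu studied learners that minimize a loss plus a penalty. In our notation the objective is
\begin{equation}
\sum_{i\in S}\ell(\ip{x_i}\theta,y_i)+\lambda R(\theta),\qquad\lambda>0 .
\label{eq:penalized}
\end{equation}
Our lower bounds hold for all these learners. For finite $R$, our upper bounds hold for two standard regression losses.

\begin{prop}
If $\theta^*$ is the unique minimizer of~\eqref{eq:penalized} for some loss and some labels, then $S$ is a teaching set for $\A_R$. Conversely, let $R$ be finite and let $S$ be a teaching set for $\A_R$. Then $\theta^*$ is the unique minimizer of~\eqref{eq:penalized} in each of the following cases:
\begin{itemize}
\item squared loss, any $\lambda>0$, and suitable labels chosen by the teacher;
\item absolute loss, the true labels, and all sufficiently small $\lambda>0$.
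\end{itemize}
\end{prop}

\begin{proof}
A model with the same predictions as $\theta^*$ on $S$ and no larger penalty has no larger objective. This proves the first statement. For the converse, (Nec) gives a subgradient $\sum_{i\in S}c_ix_i\in\partial R(\theta^*)$.

For $\ell(a,y)=\frac12(a-y)^2$ take $y_i=\ip{x_i}{\theta^*}+\lambda c_i$. Then $0$ is a subgradient of~\eqref{eq:penalized} at $\theta^*$. By strict convexity of the loss, all minimizers make the same predictions on $S$.

For the absolute loss, the objective at $\theta^*+h$ exceeds that at $\theta^*$ by at least $\sum_{i\in S}(|\ip{x_i}h|+\lambda c_i\ip{x_i}h)$. If all $\lambda|c_i|<1$, then again $\theta^*$ is a minimizer and all minimizers make the same predictions on $S$.

In both cases every minimizer lies in $\A_R(S)=\{\theta^*\}$.
\end{proof}

\section{Related Work}
\label{sec:related}

Teaching dimension originates in~\cite{GK,SM}. Liu and Zhu~\cite{LZ} extended it to learners defined by optimization, and we follow them in reading teaching sets off optimality conditions. Their paper sets the pool-based case aside and raises the question about capacity measures. The extensions to kernel learners in~\cite{Kumar,Qian} also let the teacher construct inputs. Super-teaching~\cite{BB,Ma} does select from a pool, but the pool is random and the goal is a smaller estimation error. Here the pool is arbitrary and recovery is exact.

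Recovery from Gaussian inputs is governed by Gordon's theorem and its refinements~\cite{ALMT,CRPW,Gordon}. Extensions to other random inputs need assumptions on their distribution, such as independent entries with bounded moments~\cite{OT}. Lecu\'e and Mendelson~\cite{LM} showed that $\ell_1$ minimization can fail on a $1$-sparse target when the random inputs are isotropic but spiky. Theorem~\ref{thm:LB2} shows that such a failure can survive optimal selection, and Theorem~\ref{thm:main} limits its size for every convex regularizer.

Giannopoulos and Milman~\cite{GM} and Rudelson and Vershynin~\cite{RV} studied coordinate versions of the low $M^*$ estimate. Those results compare coordinate sections or projections of convex bodies with standard bodies. Reis and Rothvoss~\cite{RR,RR2} obtained sparse approximations from partial colorings of symmetric convex sets, and Proposition~\ref{prop:round} is in that spirit. Theorem~\ref{thm:escape} needs exact membership in a cone with no symmetry and no lower bound on its volume, and we know of no earlier result of this form. Defining $\Phi$ by a Legendre transform resembles the entropic barrier of Bubeck and Eldan~\cite{BE}. The function $\rho$ is Zhang's minimax concave penalty~\cite{Zhang}.

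For $n\times n$ matrices of rank $r$, Gross~\cite{Gross} proved recovery from $O(\mu nr\log^2n)$ random coefficients in any basis, where $\mu$ measures coherence. Chen \textit{et al.}~\cite{Chen} removed the coherence factor for entries by sampling according to the leverage scores of the target, and obtained $O(nr\log^2n)$. For uniformly sampled entries the optimal order $\mu nr\log n$ was reached recently~\cite{Hariri,Yan}. Proposition~\ref{prop:blockUB} gives $O(nr)$ in every isotropic pool and at every rank. Its teacher uses more information than these sampling schemes, since she knows the target.

\section{Conclusion}

We have bounded the pool-based teaching dimension of every convex regularized interpolating learner by its Gaussian sample complexity. The upper bound $\sqrt{d\delta/\log(ed/\delta)}$ is attained by the lasso, and for three standard regularizers we found the exact order for every target.

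Several questions remain. The general lower bound is $\delta/\log(ed/\delta)$, and we do not know whether it can be raised to order $\delta$. Our constants are large. The proofs establish that small teaching sets exist, and we have not analyzed the cost of finding them. Finally, the upper bounds use real-valued labels. Binary labels restrict the signs of the coefficients in the optimality condition, so pool-based teaching of classifiers calls for a further idea.

\end{document}
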